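# Squeezing the Black Box

Claude

*Autonomous unpublished manuscript*

## An Elementary Derivation of the Value of Data in a Gaussian Linear Model

**Abstract**

This paper gives a short proof of the main theorem of Rizzi's *Opening the Black Box*. The theorem values a dataset with nested training and prediction covariates in a Gaussian linear model, as observations and covariates grow proportionally. One normalization must be corrected: the residual noise has to be divided by the explainable share of variance. This changes nothing when there is no irreducible noise. The proof bounds the information about one coefficient from below with an explicit estimator, and from above by revealing the residual variance. The two bounds give the same quadratic equation, up to an additive error of 3, in every finite sample. No probabilistic limit theorem, concentration inequality or spectral theory is needed, and the argument applies to the exact Bayesian value.

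**JEL Classification:** C11, C13, D83.

**Keywords:** Value of Data, Bayesian Regression, Omitted Covariates, Finite-Sample Bounds.

## 1 Introduction

A firm that wants better predictions can sample more individuals or record more of their attributes. Rizzi (n.d.) values both margins with one formula, his Theorem 1, on which his comparative statics and applications rest. He first applies the Lindeberg central limit theorem to the omitted covariates. He then uses the Gaussian posterior as an approximation, and evaluates the resulting matrix trace by citing the Marchenko–Pastur theorem.

The answer is the root of a quadratic equation. I obtain that equation directly, by asking in two ways how well the agent can learn a single coefficient.

First, *learning the other coefficients removes noise*. The sample can be rotated so that the coefficient of interest enters only one observation. The remaining observations form a smaller copy of the same problem, which the agent uses to clean the first. This gives a lower bound.

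Second, *learning the other coefficients uses up observations*. Only the remaining degrees of freedom carry information about the coefficient of interest. This gives an upper bound.

The two bounds agree in the limit, which proves the theorem. The tools are Gaussian conditioning, rotation invariance, the Cauchy–Schwarz inequality and three moments of the chi-squared distribution.

The printed theorem omits a scale factor and, in general, is false without it. I prove the corrected statement over the whole parameter range of the original. Remark 1 locates the omission and gives a counterexample that does not rely on the two bounds.

**Roadmap.** Section 2 recalls the model. Section 3 reduces the value of a design to the information about one coefficient. Section 4 states the two bounds and the theorem, and Section 5 concludes. Appendix A contains the complete proof. Appendix B adds an error bound for finite designs.

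**Related Literature.** With Gaussian noise of known variance, the limit is a value of the Stieltjes transform of the law of Marchenko and Pastur (1967). It is familiar in communication theory (Tse and Hanly 1999) and in ridge regression (Dobriban and Wager 2018). The shortest derivations I know follow three routes:

- Leave-one-out proofs show that a random quadratic form is close to a resolvent trace, and that the trace is stable under rank-one changes (Bai and Silverstein 2010; Yaskov 2016).
- Gaussian integration by parts is combined with a variance bound for the trace (Pastur and Shcherbina 2011).
- Bidiagonal models (Silverstein 1985; Dumitriu and Edelman 2002) are combined with a law of large numbers and a passage to an infinite Jacobi matrix (Duy 2018).

Each route shows that a random resolvent quantity is nearly deterministic. Each also needs a further argument to reach the Bayesian value here, because the agent does not know the residual variance and her predictor is not a ridge regression. The proof below dispenses with both steps: it compares expectations, and does so in the original model. It does not recover the almost-sure or non-Gaussian conclusions of that literature, which the theorem does not require.

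Several ingredients are borrowed. The rotation in Lemma 2 is the first step of the bidiagonalization used by Silverstein (1985). Bounding a Bayes risk by revealing side information is standard. Lemma 3 combines a leave-one-out identity with convexity, as Mourtada (2022, Corollary 1) does for least squares. Its trace identity also underlies Dobriban and Wager (2018, Corollary 2.2). What I have not seen elsewhere is the induction in Lemma 2, and the observation that it meets the convexity bound and so makes concentration unnecessary.

## 2 Model Setup

The model is Rizzi's. Collection costs play no role in the theorem and are omitted.

### 2.1 Data-Generating Process

There are $Z$ covariates. The outcome of individual $i$ is

$$y^i=\sum_{k=1}^Z\beta_kx_k^i+u^i,\qquad \beta_k\sim\mathcal N(0,\tau^2),\quad x^i_k\sim\mathcal N(0,a/Z),\quad u^i\sim\mathcal N(0,\tau^2\underline\sigma^2),$$

with all coefficients, covariates and errors independent. Here $\underline\sigma^2\in[0,1]$ is the irreducible share of variance and $a\equiv1-\underline\sigma^2$ is the explainable share.

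Data have no value if $a=0$ or $\tau=0$, and values are otherwise proportional to $\tau^2$. I therefore take $a>0$ and, like Rizzi, normalize $\tau=1$.

### 2.2 Designs and Their Value

A ***design*** $\mathcal D=(N,\mathcal T,\mathcal P)$ consists of a sample size and two subsets of $\{1,\dots,Z\}$. The resulting dataset $\boldsymbol D$ contains the outcomes and the covariates in $\mathcal T$ of individuals $1,\dots,N$. It also contains the covariates in $\mathcal P$ of a target individual $0$.

Under quadratic loss the agent predicts $y^0$ by its posterior mean. The ***value*** of the design is the expected fall in her loss:

$$V(\mathcal D)\equiv\operatorname{Var}[y^0]-\mathbb E\operatorname{Var}[y^0\mid\boldsymbol D]=\mathbb E\big[\mathbb E[y^0\mid\boldsymbol D]^2\big].$$

**Assumption 1** (Proportional growth). *As $Z\to\infty$, the designs $\mathcal D(Z)$ satisfy*

$$N/Z\to n\in[0,\infty),\qquad|\mathcal T|/Z\to t\in[0,1],\qquad|\mathcal P|/Z\to p\in[0,1].$$

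**Notation.** Write $m\equiv|\mathcal T|$, and let $\sigma^2(t)\equiv1-at$ be the residual share of variance. For $t>0$ and $n,s\ge0$, Rizzi's information function

$$\mathcal I^{\rm hd}(n,t;s)\equiv\frac{n+t+s-\sqrt{(n+t+s)^2-4nt}}{2t}$$

is the smaller root $x$ of

$$(1-x)(n-tx)=sx.\tag{1}$$

## 3 Prediction

Given the omitted coefficients, the training residuals are exactly Gaussian. Their variance, however, is unknown to the agent. The following definition retains this feature.

**Definition 1.** Let $S$ be a random variable, either almost surely positive or identically zero, with finite mean $\lambda$ and $\operatorname{Var}[S]\le2\lambda$. A ***regression of size*** $(N,m)$ is

$$\boldsymbol y=Gb+\sqrt S\,z,$$

where $G\in\mathbb R^{N\times m}$, $b\in\mathbb R^m$ and $z\in\mathbb R^N$ have independent standard normal entries, independent of $S$. The agent observes only $(G,\boldsymbol y)$. Her ***total information*** is

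$$h=h(N,m)\equiv\mathbb E\big\|\mathbb E[b\mid G,\boldsymbol y]\big\|^2\in[0,m].$$

For $m\ge1$, her ***information per coefficient*** is $I\equiv h/m$.

By symmetry, the smallest mean squared error with which she can estimate any one coefficient is $1-I$.

**Lemma 1** (Reduction to one coefficient). *Let $m\ge1$. After rescaling, the training data form a regression of size $(N,m)$ with $\lambda=Z/a-m$, and*

$$V(\mathcal D)=a\,\frac{|\mathcal P\cap\mathcal T|}{Z}\,I.$$

Each covariate observed in both training and prediction contributes its variance times the information about its coefficient. Among sets of given sizes, the value is thus largest when they are ***nested***, meaning that one contains the other. This is the convention under which Rizzi states his theorem.

## 4 Valuing a Design

### 4.1 Training Information

The results of this subsection hold for every regression in Definition 1.

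**Lemma 2** (Lower bound). *For all $N,m\ge0$,*

$$(N-2-h)(m-h)\le\lambda h.$$

Intuitively, the agent can measure one coefficient about $N$ times. The noise in each measurement is the residual variance $\lambda$ plus the unlearned part of the other coefficients, about $m-h$.

**Lemma 3** (Upper bound). *For all $N\ge0$ and $m\ge1$,*

$$(m-1)I\le N\qquad\text{and}\qquad\lambda I\le(1-I)\big(N-(m-1)I\big)+2.$$

Intuitively, the other coefficients absorb at least $(m-1)I$ of the $N$ degrees of freedom. Each remaining one adds about $1/\lambda$ to the precision of the coefficient of interest.

**Proposition 1** (The bounds meet). *For all $N\ge0$ and $m\ge1$,*

$$\big|(1-I)(N-mI)-\lambda I\big|\le3.\tag{2}$$

*Consequently, if $(N,m,\lambda)/Z$ has a finite limit $(n,t,s)$ with $t>0$, then $I\to\mathcal I^{\rm hd}(n,t;s)$.*

### 4.2 The High-Dimensional Value

**Theorem 1** (Rizzi's Theorem 1, with corrected normalization). *Under Assumption 1, with $\mathcal P$ and $\mathcal T$ nested,*

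$$\lim_{Z\to\infty}V(\mathcal D(Z))=\min\{p,t\}\,(1-\underline\sigma^2)\;\mathcal I^{\rm hd}\!\left(n,t;\frac{\sigma^2(t)}{1-\underline\sigma^2}\right),$$

*where the right side is read as zero if $t=0$. For sets that are not nested, $\min\{p,t\}$ is replaced by $\lim|\mathcal P\cap\mathcal T|/Z$, whenever that limit exists.*

The theorem concerns the exact Bayesian value, and it includes the noiseless boundary $\sigma^2(t)=0$. Rizzi's Gaussian approximation is the case of constant $S$ in Definition 1, so the same proof gives it the same limit.

*Remark 1* (The normalization). The printed theorem has $\sigma^2(t)$ as the third argument of $\mathcal I^{\rm hd}$. The missing factor $1-\underline\sigma^2$ comes from the variance of the covariates. It is present in Step 2 of the proof of Rizzi's Proposition 3 and is dropped in Step 3. His Proposition 3 holds as printed for covariates of variance $1/Z$, and is then the case $S\equiv Z\sigma^2$ of Proposition 1.

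To see that the correction is necessary, take $\underline\sigma^2=3/4$ and $N=|\mathcal T|=|\mathcal P|=Z$. No covariate is omitted, and the rescaled noise variance is $3Z$. Let $g$ be the first column of $G$. Even an agent who is told every other coefficient has expected posterior variance

$$\mathbb E\left[\frac1{1+\|g\|^2/(3Z)}\right]\ge\frac34$$

for the first one, by Jensen's inequality. Hence $I\le1/4$ and $V\le1/16=0.0625$ for every $Z$. The printed limit is $(11-\sqrt{57})/32\approx0.108$. Theorem 1 gives $(5-\sqrt{21})/8\approx0.052$.

*Remark 2* (Training covariates). Since $t+\sigma^2(t)/a=1/a$, the limiting information equals

$$\frac{2n}{n+1/a+\sqrt{(n+1/a)^2-4nt}}.$$

This increases in $t$ for every $n>0$. The region of Rizzi's Corollary 2 in which training covariates reduce information therefore disappears once the factor is restored.

## 5 Conclusion

In the Gaussian linear model, the value of a design is determined by two effects of learning the other coefficients: it lowers noise, and it consumes degrees of freedom. Each effect gives an elementary inequality, and the two inequalities leave room for only one limit. The lower bound uses the rotation invariance of Gaussian covariates, and I make no claim for other covariate distributions.

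## References

Bai, Zhidong and Jack W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*. 2nd ed. Springer.

Dobriban, Edgar and Stefan Wager (2018). "High-Dimensional Asymptotics of Prediction: Ridge Regression and Classification." In: *Annals of Statistics* 46.1, pp. 247–279. Numbering as in arXiv:1507.03003.

Dumitriu, Ioana and Alan Edelman (2002). "Matrix Models for Beta Ensembles." In: *Journal of Mathematical Physics* 43.11, pp. 5830–5847.

Duy, Trinh Khanh (2018). "On Spectral Measures of Random Jacobi Matrices." In: *Osaka Journal of Mathematics* 55. arXiv:1601.01146.

Marchenko, Vladimir A. and Leonid A. Pastur (1967). "Distribution of Eigenvalues for Some Sets of Random Matrices." In: *Mathematics of the USSR-Sbornik* 1.4, pp. 457–483.

Mourtada, Jaouad (2022). "Exact Minimax Risk for Linear Least Squares, and the Lower Tail of Sample Covariance Matrices." In: *Annals of Statistics* 50.4. Numbering as in arXiv:1912.10754, March 2020 version.

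Pastur, Leonid and Mariya Shcherbina (2011). *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.

Rizzi, Giovanni (n.d.). *Opening the Black Box: A Theory of the Value of Data*. Working paper. Toulouse School of Economics.

Silverstein, Jack W. (1985). "The Smallest Eigenvalue of a Large Dimensional Wishart Matrix." In: *Annals of Probability* 13.4, pp. 1364–1368.

Tse, David N. C. and Stephen V. Hanly (1999). "Linear Multiuser Receivers: Effective Interference, Effective Bandwidth and User Capacity." In: *IEEE Transactions on Information Theory* 45.2, pp. 641–657.

Yaskov, Pavel (2016). "A Short Proof of the Marchenko–Pastur Theorem." In: *Comptes Rendus Mathématique* 354. arXiv:1506.04922.

## A Proofs

Throughout, $G=(g,G_-)$ and $b=(b_1,b_-)$ separate the first column and the first coefficient from the rest. A prime denotes transposition.

**Lemma 1.** *The rescaled training data form a regression with $\lambda=Z/a-m$, and $V(\mathcal D)=a|\mathcal P\cap\mathcal T|I/Z$.*

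*Proof.* Divide the training outcomes and covariates by $\sqrt{a/Z}$, and let $b=\beta_{\mathcal T}$. The observed covariates become a standard normal matrix $G$. Given the omitted coefficients, the residuals are i.i.d. $\mathcal N(0,S)$ and independent of $(G,b)$, where

$$S=Z\underline\sigma^2/a+\sum_{k\notin\mathcal T}\beta_k^2.$$

The sum is $\chi^2_{Z-m}$, so $\lambda=Z/a-m$ and $\operatorname{Var}[S]=2(Z-m)\le2\lambda$.

Let $\hat\beta_k$ be the mean of $\beta_k$ given the training data. The target's covariates and error are centered and independent of each other, of $\beta$ and of the training data. Hence

$$\mathbb E[y^0\mid\boldsymbol D]=\sum_{k\in\mathcal P}x^0_k\hat\beta_k,\qquad V(\mathcal D)=\frac aZ\sum_{k\in\mathcal P}\mathbb E[\hat\beta_k^2].$$

For $k\in\mathcal T$, the summand is $I$. For $k\notin\mathcal T$, reversing the signs of $\beta_k$ and of every $x_k^i$ preserves both the joint law and the training data, so $\hat\beta_k=0$. □

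**Lemma 2.** *For all $N,m\ge0$, $(N-2-h)(m-h)\le\lambda h$.*

*Proof.* Fix the law of $S$ and induct on $m$, for all $N$ at once. If $m=0$ or $h\ge N-2$, the left side is at most zero. So let $m\ge1$ and $h<N-2$, which forces $N\ge3$. Put $\tilde h=h(N-1,m-1)$.

**Step 1: An estimator.** Multiply $G$ and $\boldsymbol y$ on the left by an orthogonal matrix that depends only on $g$ and sends $g$ to $(\|g\|,0,\dots,0)'$. Conditionally on $g$, this preserves the law of $(G_-,z)$. The rotated pair is therefore standard normal and independent of $(g,b,S)$. Call its first row $(x',z_*)$ and its other rows $(\tilde G,\tilde z)$. The agent knows $\|g\|$, $x$, $\tilde G$ and the rotated outcomes

$$y_*=\|g\|\,b_1+x'b_-+\sqrt S\,z_*,\qquad\tilde{\boldsymbol y}=\tilde Gb_-+\sqrt S\,\tilde z.$$

The second block is a regression of size $(N-1,m-1)$. With $\tilde b=\mathbb E[b_-\mid\tilde G,\tilde{\boldsymbol y}]$, she can compute

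$$\frac{y_*-x'\tilde b}{\|g\|}=b_1+\eta,\qquad\eta\equiv\frac{x'(b_--\tilde b)+\sqrt S\,z_*}{\|g\|}.$$

The variables $b_1$, $g$, $x$, $z_*$ and $(b_-,\tilde b,S)$ are independent. Also $\mathbb E\|b_--\tilde b\|^2=m-1-\tilde h$ and $\mathbb E\|g\|^{-2}=1/(N-2)$. So $\eta$ is independent of $b_1$, and

$$v\equiv\mathbb E[\eta^2]=\frac{\lambda+m-1-\tilde h}{N-2}.$$

The estimator $(b_1+\eta)/(1+v)$ has mean squared error $v/(1+v)$. The posterior mean does at least as well, so

$$\frac hm\ge\frac1{1+v}=\frac{N-2}{N-2+\lambda+m-1-\tilde h}.\tag{3}$$

**Step 2: Induction.** If $\tilde h\ge h-1$, then (3) gives $h(N-2+\lambda+m-h)\ge m(N-2)$, which rearranges to the claim. If $\tilde h<h-1$, the induction hypothesis gives

$$(N-2-h)(m-h)\le(N-3-\tilde h)(m-1-\tilde h)\le\lambda\tilde h\le\lambda h.\qquad\square$$

**Lemma 3.** *For all $N\ge0$ and $m\ge1$, $(m-1)I\le N$ and $\lambda I\le(1-I)(N-(m-1)I)+2$.*

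*Proof.* If $S\equiv0$ or $N=0$, the posterior mean is the projection of $b$ on the row space of $G$. Then $mI\le N$ and $\lambda I=0$, and both claims follow. So let $S>0$ and $N\ge1$.

**Step 1: Degrees of freedom.** Write $\boldsymbol y=gb_1+w$. Given $(G,S)$, the vector $w=G_-b_-+\sqrt S\,z$ is centered Gaussian, independent of $b_1$, with covariance $C=S\,\mathrm{Id}_N+G_-G_-'$.

An agent who is also told $S$ and $b_1$ has posterior mean $G_-'C^{-1}w$ for $b_-$. Extra information raises the mean square of a conditional expectation, so

$$(m-1)I\le\mathbb E\|G_-'C^{-1}w\|^2=\mathbb E\operatorname{tr}(C^{-1}G_-G_-')=N-\mathbb E[S\operatorname{tr}C^{-1}].\tag{4}$$

This proves the first claim.

**Step 2: Precision.** An agent who is told only $S$, in addition to the data, has posterior variance $r=1/(1+g'C^{-1}g)$ for $b_1$. Hence $\mathbb E[r]\le1-I$. Because $g$ is standard normal and independent of $(S,C)$, inequality (4) gives

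$$\mathbb E[S/r]=\lambda+\mathbb E[S\operatorname{tr}C^{-1}]\le\lambda+N-(m-1)I.$$

Moreover,

$$\operatorname{Var}[\sqrt S]\le\mathbb E\big[(\sqrt S-\sqrt\lambda)^2\big]\le\operatorname{Var}[S]/\lambda\le2.$$

By Cauchy–Schwarz,

$$\lambda-2\le\big(\mathbb E\sqrt S\big)^2\le\mathbb E[r]\;\mathbb E[S/r]\le(1-I)\big(\lambda+N-(m-1)I\big).$$

This rearranges to the second claim. □

**Proposition 1.** *Inequality (2) holds, and $I\to\mathcal I^{\rm hd}(n,t;s)$ if $(N,m,\lambda)/Z\to(n,t,s)$ with $t>0$.*

*Proof.* Lemma 3, and Lemma 2 divided by $m$, give

$$-2-I(1-I)\le(1-I)(N-mI)-\lambda I\le2(1-I),$$

which implies (2). Dividing (2) by $Z$ shows that every limit point $x$ of $I\in[0,1]$ solves (1). The first claim of Lemma 3 gives $tx\le n$. Thus $x\le\min\{1,n/t\}\le(n+t+s)/(2t)$, which is the midpoint of the two roots. So $x$ is the smaller root. □

**Theorem 1.** *Under Assumption 1, if $|\mathcal P\cap\mathcal T|/Z\to q$, then $V(\mathcal D(Z))\to q\,a\,\mathcal I^{\rm hd}(n,t;\sigma^2(t)/a)$. For nested sets, $q=\min\{p,t\}$.*

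*Proof.* If $t=0$, then $0\le V\le m/Z\to0$ by Lemma 1, whose sign argument also gives $V=0$ when $m=0$. If $t>0$, then $\lambda/Z\to1/a-t=\sigma^2(t)/a$. Insert the limit from Proposition 1 into Lemma 1. □

## B Extension: Finite Designs

Inequality (2) also bounds the error of the formula in a finite design. This is not needed for Theorem 1.

**Corollary 1** (Uniform error). *For any design with $m\ge1$, let $\lambda=Z/a-m$ and $J=\mathcal I^{\rm hd}(N/Z,m/Z;\lambda/Z)$. Then, reading $3/0$ as infinity,*

$$|I-J|\le\min\left\{\frac3\lambda,\frac2{\sqrt m}\right\},\qquad\left|V(\mathcal D)-a\,\frac{|\mathcal P\cap\mathcal T|}{Z}\,J\right|\le\frac2{\sqrt Z}.$$

*Proof.* The number $J$ is the smaller root of $Q(x)=(1-x)(N-mx)-\lambda x$. Since $Q(0)\ge0\ge Q(\min\{1,N/m\})$, we have $0\le mJ\le\min\{m,N\}$. Lemma 3 gives $mI\le\min\{m,N+1\}$.

Put $K=N+m+\lambda-m(I+J)$. The bounds $mI\le m$ and $mJ\le N$ give $K\ge\lambda$. The bound $2m\max\{I,J\}\le N+m+1$ gives $K\ge m|I-J|-1$. By (2),

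$$K\,|I-J|=|Q(I)-Q(J)|\le3.$$

Hence $\lambda|I-J|\le3$ and $m|I-J|^2\le3+|I-J|\le4$. The bound on $V$ follows from Lemma 1 and $|\mathcal P\cap\mathcal T|\le m\le Z$. □
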